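# The Limiting Sensitivity of Weighted Pulsation Searches without a Source Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability weights make γ-ray pulsation searches more sensitive, but computing them takes a model of the source spectrum and the point-spread function. We determine how much of the gain survives without that model. We consider Poisson data with a known background of $n$ expected photons. The ratio of source to background is at most one, falls with angular separation, and has a single peak in energy at each separation. The light curve, number of harmonics and false-alarm level are fixed. We prove that, in the worst case, every test needs a flux larger by a factor of order $(\log n)^{3/4}$ than the $H$-test with the true weights. One $H$-test with weights fitted to the phase-averaged counts attains this order. Tuning hard cuts on the statistic does worse. The factor has exact order $(\log n)^{3/2}$ for a dyadic grid with a trials correction, and $(\log n)^{7/4}$ for an adjustable, energy-dependent aperture with exact calibration.

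## 1. Introduction

Searches for pulsed γ rays long relied on cuts in energy and angle, followed by the $Z_m^2$ test (Buccheri et al. 1983) or the $H$-test (de Jager et al. 1989). Bickel, Kleijn & Rice (2008) showed that a score test weights each photon by the probability that it came from the source. Kerr (2011, hereafter K11) computed these probabilities for the *Fermi* Large Area Telescope and put them into the $H$-test. In simulations the flux threshold fell by a factor of about 1.5 relative to a grid of cuts, and little of the gain was lost when the spectrum was fitted to the data.

Faint sources are the hardest to model. Bruel (2019) therefore scans a parametric family of weights and corrects for the trials. This leaves a basic question. Could a better procedure match the true weights using only the qualitative shape of the source?

The closest statistical results concern simpler shapes. For a monotone sequence of length $n$ in Gaussian noise, the detection threshold has order $(\log n)^{1/4}$ (Wei, Wainwright & Guntuboyina 2019). For an interval of unknown position, the worst-case order is $(\log n)^{1/2}$ (e.g., Chan & Walther 2013). Chatterjee, Guntuboyina & Sen (2018) and Han et al. (2019) study the estimation of functions monotone in two variables. A pulsar's ratio to the background is monotone in angle but peaked in energy, and the peak moves with angle. We know of no earlier detection threshold for this class.

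Under the assumptions of Section 2 we obtain the following worst-case flux thresholds, each up to constant factors.

| Method | Relative flux threshold |
|---|---|
| $H$-test, true weights | $1$ |
| Best possible test without a source model | $(\log n)^{3/4}$ |
| $H$-test, weights fitted as in Section 3 | $(\log n)^{3/4}$ |
| Dyadic grid of cuts, corrected for trials | $(\log n)^{3/2}$ |
| Tuned aperture, exactly calibrated | $(\log n)^{7/4}$ |

Thus K11's strategy of fitting the phase-averaged data and then testing once cannot be improved here by more than a constant, provided the fit is suitably chosen.

Section 2 defines the model and the tests, and Section 3 constructs the weights. Section 4 treats Type I and Type II errors in turn. The Appendix contains a counting argument and the analysis of the aperture search in unpulsed data.

## 2. Pulsation Tests

### 2.1. The Photon Model

Each photon has a phase $\phi\in[0,1)$ and a mark $(x,y)\in[0,1]^2$. Here $x$ is the fraction of the background below the photon's energy, and $y=(\theta/\theta_{\max})^2$, where $\theta$ is the separation from the candidate. A spatially flat background is uniform in these coordinates. The photons form a Poisson process of intensity

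$$n\,[1+\rho(x,y)f(\phi)],$$

the sum of independent background and source processes. The number $n$ is known. The light curve $f$ is a bounded probability density, and a *steady* source has $f=1$.

We assume that $\rho$ belongs to the class $\mathcal U$ of measurable functions $[0,1]^2\to[0,1]$ such that

- $\rho$ is nonincreasing in $y$;
- for every $y$ and $t$, the set $\{x:\rho(x,y)>t\}$ is an interval, possibly empty.

For example, take an exponentially cut-off power law, a power-law background, and a King profile whose width is a power of the energy $E$. Then $\ln\rho$ is concave in $\ln E$ at each angle, so $\rho\in\mathcal U$ if the source is faint enough.

The *strength* of a source is

$$\mu=\Big(n\int\rho^2\Big)^{1/2}.$$

For a given shape, $\mu$ is proportional to the flux. We write $L=\lceil\log_2n\rceil$ and use $|\cdot|$ for length, area and Euclidean norm.

### 2.2. The Weighted $H$-Test

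Fix $m\ge1$ and $c\ge0$; K11 uses $m=20$ and $c=4$. Let

$$v(\phi)=\sqrt2\,(\cos2\pi k\phi,\ \sin2\pi k\phi)_{k\le m}\in\mathbb R^{2m}.$$

For a weight function $w(x,y)\ge0$, with sums taken over the photons, define

$$S=\sum w_iv(\phi_i),\qquad Z_m^2=\frac{|S|^2}{\sum w_i^2},\qquad H=\max_{1\le i\le m}\,[Z_i^2-c(i-1)].$$

We set $0/0=0$. Note that $Z_m^2-cm\le H\le Z_m^2$. For a hard cut $w=1_A$ we write $S(A)$, $Z_i(A)$ and $H(A)$, and $N(A)$ is the number of photons in $A$.

Fix a level $\alpha\in(0,1/2)$ and a light curve with $\bar v=\int vf\ne0$. Positive constants $C$ and $\kappa$ may depend on $m,c,\alpha,f$ and may change from line to line. They do not depend on $n$ or $\rho$. Throughout, $n$ is sufficiently large.

We calibrate statistics by phase randomization. The *critical value* is the smallest number exceeded with probability at most $\alpha$ when the marks are held fixed and the phases are redrawn uniformly. Rejecting above this value gives a false-alarm probability of at most $\alpha$ for every steady source.

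Adapting K11's criterion, we define the *threshold* of a test as the infimum of those $\mu_0$ for which every $\rho\in\mathcal U$ with $\mu\ge\mu_0$ is detected with probability at least $0.68$.

**Lemma 1.** *For a fixed bounded $w$, put $V=n\int w^2>0$ and $\sigma(w)=n\int w\rho/\sqrt V$. With probability at least $0.9$,*

$$Z_m\ge|\bar v|\,\sigma(w)/7-\sqrt{2m}.$$

*For any weights, the critical value of $H$ at level $\alpha'$ is at most $8m\ln(4m/\alpha')$.*

*Proof.* We have $\mathbb ES=\sigma\sqrt V\,\bar v$, $\mathbb E|S-\mathbb ES|^2\le4mV$ and $\mathbb E\sum w_i^2\le2V$. By Markov's inequality, with probability at least $0.9$ both $|S-\mathbb ES|^2\le80mV$ and $\sum w_i^2\le40V$. This gives the first claim. For uniform phases and fixed marks, Hoeffding's inequality in each coordinate gives $\mathbb P(Z_m^2>h)\le4me^{-h/(8m)}$. ∎

### 2.3. Searches over Hard Cuts

The *grid search* extends the one in K11 to energy bands on all scales. Its cuts are the rectangles $J\times[0,2^{-k}]$, where $0\le k\le L$ and $J$ is a half-open dyadic interval of length at least $2^{-L}$. Their number $K$ satisfies $n\le K\le CnL$. The search rejects if $H$ exceeds its critical value at level $\alpha/K$ in some cut.

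An *aperture* is a set $A$ with $1_A\in\mathcal U$. It describes an extraction radius that is a single-peaked function of energy. The *aperture search* uses

$$H_{\rm ap}=\max_AH(A).$$

Its critical value $\tau$ is that of the maximum itself, so the tuning is accounted for exactly.

## 3. Calculating Weights without a Model

### 3.1. Templates

Divide the square into rows with $y\in Y_k=(2^{-k-1},2^{-k}]$. For integers $j,k\ge0$ put

$$I_{jk}=\{x:\rho(x,2^{-k})^2>2^{-j}\},\qquad q_{jk}=n2^{-j-k}|I_{jk}|,\qquad Q=\sum_{j,k}q_{jk}.$$

The intervals $I_{jk}$ increase in both indices, and $\rho^2>2^{-j}$ on $I_{jk}\times[0,2^{-k}]$. Every $r\in[0,1]$ satisfies

$$r\le\sum_{j\ge0}2^{-j}\,1\{r>2^{-j}\}.\tag{1}$$

Row $k-1$ has height $2^{-k}$, and on it $\rho(x,y)\le\rho(x,2^{-k})$. Hence

$$\mu^2\le Q\le4n,\qquad\sum_{\max(j,k)>L}q_{jk}\le4.\tag{2}$$

Whenever $|I_{jk}|>0$, choose a dyadic interval $J_{jk}\subset I_{jk}$ with $|J_{jk}|\ge|I_{jk}|/4$.

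A *tile* is a rectangle $J\times Y_k$ of area at least $1/n$, with $J$ dyadic and $k\le L$. Any two tiles are nested or disjoint. A *template* $\mathcal T$ is a set of tiles.

The *cells* of a template are obtained by removing from each of its tiles the smaller tiles of the template, and discarding empty sets. The cells are disjoint and no more numerous than the tiles. Each is a union of the smallest possible tiles of its row, so it has area at least $1/n$. If $r_\Gamma$ is the average of $\rho$ on the cell $\Gamma$, the template *captures* the amount

$$P(\mathcal T)=\sum_\Gamma n|\Gamma|\,r_\Gamma^2.$$

Call $(j,k)$ *usable* if $j,k\le L$ and $q_{jk}\ge8\cdot2^{-j}$. Then $T_{jk}=J_{jk}\times Y_k$ is a tile. The other pairs contribute at most $16L+20$ to $Q$.

Suppose that $\mathcal T$ contains $T_{jk}$ for every pair in a set $\mathcal G$ of usable pairs. The function $g=\max_{\mathcal G}2^{-j/2}1_{T_{jk}}$ is constant on cells and is at most $\rho$. Each point lies in at most one row, so $g^2\ge\frac12\sum_{\mathcal G}2^{-j}1_{T_{jk}}$. Therefore

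$$P(\mathcal T)\ge n\int g^2\ge\frac1{16}\sum_{\mathcal G}q_{jk}.\tag{3}$$

Locating the peak separately in every row would take of order $L^2$ bits, which is too many for our purpose. The next lemma, proved in Appendix A, shows that far fewer suffice.

**Lemma 2.** *There are two families of templates, depending only on $n$, such that every $\rho\in\mathcal U$ with $\mu^2\ge100L$ has $P(\mathcal T)\ge\mu^2/64$ for some template in one of them. Family $i$ has at most $e^{\Delta_i}$ templates, each with at most $D_i$ tiles, where $\Delta_i\ge L$ and*

$$D_1=CL^2,\qquad\Delta_1=CL,\qquad D_2=\Delta_2=CL\log^2L.$$

In particular, both families satisfy

$$\Delta+\sqrt{D\Delta}\le CL^{3/2}.\tag{4}$$

### 3.2. The Fit

Assign each photon at random to one of three parts. The parts are independent copies of the model with $n'=n/3$ in place of $n$. Below, $D$ and $\Delta$ refer to the family of the template in question.

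1. For each template, count the photons $N_\Gamma$ of the first part in each cell, and put $\nu_\Gamma=n'|\Gamma|$. On $\Gamma$, let $\hat w$ equal $N_\Gamma/\nu_\Gamma-1$, clipped to $[0,1]$. Let $\hat w=0$ outside the cells. The candidate weight is $w=\hat w+\sqrt{\Delta/n'}$.
2. Using the second part, compute the unpulsed significance
$$X(w)=\frac{\sum w_i-n'\int w}{\sqrt{V'}},\qquad V'=n'\int w^2.$$
Select the candidate that maximizes $X(w)-6\sqrt\Delta$.
3. Apply the $H$-test to the third part with the selected weights.

Write $\sigma'(w)=n'\int w\rho/\sqrt{V'}$.

**Proposition 1.** *If $\rho\in\mathcal U$ and $\mu\ge CL^{3/4}$, the selected weight has $\sigma'(w)\ge\sqrt L$ with probability at least $0.9-o(1)$.*

*Proof.* Consider a template whose captured amount $P$ exceeds a large constant. The count $N_\Gamma$ is Poisson with mean $\nu_\Gamma(1+r_\Gamma)\ge1/3$. It is therefore at least its mean with probability bounded away from zero, and so $\mathbb E\hat w_\Gamma\ge\kappa r_\Gamma$. Clipping cannot increase the distance to $r_\Gamma$, so $\mathbb E(\hat w_\Gamma-r_\Gamma)^2\le2/\nu_\Gamma$.

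It follows that $\sum\nu_\Gamma\hat w_\Gamma r_\Gamma$ has mean at least $\kappa P$ and variance at most $P$, while $\mathbb EV'\le C(P+D+\Delta)$. By Chebyshev's and Markov's inequalities, with probability at least $0.9$,

$$\sigma'(w)\ge\frac{\kappa P}{\sqrt{P+D+\Delta}}.\tag{5}$$

The right side exceeds $13\sqrt\Delta$ once $P\ge C(\Delta+\sqrt{D\Delta})$. By Lemma 2 and (4), some template meets this condition.

Now condition on the first part. Every candidate has $w\le2$ and $V'\ge\Delta$. Thus $X-\sigma'$ is a centered Poisson sum with variance at most $2$ and jumps at most $2/\sqrt\Delta$. Bernstein's inequality gives

$$\mathbb P\big(|X-\sigma'|>6\sqrt\Delta\big)\le2e^{-3\Delta}.$$

With probability $1-o(1)$, no candidate has so large a deviation. The candidate found above then has score $X-6\sqrt\Delta\ge\sqrt L$, and every candidate has $\sigma'$ at least equal to its score. ∎

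## 4. Performance of the Searches

### 4.1. Type I Error

The fit uses no phases, so it incurs no trials factor. The selected weights satisfy $w\le2$ and $V'\ge L$, so the Lindeberg condition holds in probability and the usual asymptotic calibration also applies.

K11 warns that choosing cuts by the value of the statistic invalidates its calibration. For apertures we can give the size of the effect. Let $N_s(A)$ be the number of source photons in $A$.

**Proposition 2.** *The following hold uniformly over steady sources $\rho\in\mathcal U$, including $\rho=0$.*

*(a) With probability $1-O(n^{-2})$ there are at most $4n$ photons, and every aperture $A$, with $N=N(A)$, satisfies*

$$n|A|\le C(N+L^2),\qquad N_s(A)\le C\Big(n\int_A\rho+L^2\Big),\tag{6}$$

$$Z_m^2(A)\le C\big(L+\log^{3/2}N\big)\Big(\log\frac{8n}N+\frac{L^3}N\Big)\quad\text{if }N\ge L^2.\tag{7}$$

*(b) With probability $1-o(1)$, both $H_{\rm ap}$ and $\tau$ lie between $\kappa L^{5/2}$ and $CL^{5/2}$.*

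The proof is in Appendix B. Since $\tau$ depends only on the marks, its bounds hold for pulsed sources too.

### 4.2. Type II Error and Flux Thresholds

We can now state the main results, for the model and fixed parameters of Section 2.

**Theorem 1.**

*(a) The $H$-test with the true weights $w=\rho/(1+\rho)$ has a threshold between two positive constants.*

*(b) Consider any test that is not told $\rho$ and that rejects pure background with probability at most $\alpha$. It may use $f$ and all the marks and phases. There is a source $\rho\in\mathcal U$ with $\mu\ge\kappa L^{3/4}$ that it detects with probability at most $\alpha+o(1)$.*

*(c) The $H$-test with the weights of Section 3.2 has threshold at most $CL^{3/4}$.*

**Theorem 2.** *The grid search has threshold of exact order $L^{3/2}$. The aperture search has threshold of exact order $L^{7/4}$.*

#### 4.2.1. Proof of Theorem 1

Part (c) follows from Proposition 1 and Lemma 1, which give detection probability at least $0.8-o(1)$. The upper bound in (a) follows from Lemma 1, because the true weights have $\sigma(w)\ge\mu/2$.

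For the lower bounds we use the second-moment method (Ingster & Suslina 2003). Let $\Lambda_\rho$ be the likelihood ratio against pure background. The Poisson exponential formula gives

$$\mathbb E_0\,\Lambda_\rho\Lambda_{\rho'}=\exp\Big(n\int\rho\rho'\int f^2\Big).\tag{8}$$

Against an alternative with likelihood ratio $\Lambda$, a level-$\alpha$ test has power at most $\alpha+(\mathbb E_0\Lambda^2-1)^{1/2}$. Taking $\rho'=\rho$ and $\mu$ small completes (a).

For (b) we draw the source at random. The construction takes the sparse multiscale prior of Wei et al. (2019) into two dimensions and hides it in an unknown energy band.

Put $\ell=\lfloor L/4\rfloor$ and $B=2^\ell$. Choose $x_0$ uniformly from $\{0,1/B,\dots,1-1/B\}$. For $u=(j,k)$ with $0\le j,k<\ell$, let

$$R_u=[x_0,\ x_0+2^{-j}/B)\times[0,2^{-k}],\qquad g_u=\frac{1_{R_u}}{\sqrt{n|R_u|}}.$$

Take independent Bernoulli variables $\beta_u$ with mean $p=1/(4\sqrt\ell)$, and set

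$$\rho=\gamma\sum_u\beta_ug_u,\qquad\gamma^2=\Big(34\int f^2\Big)^{-1}.$$

This function vanishes for $x<x_0$ and is nonincreasing in both variables for $x\ge x_0$. It is at most $C\ell^2n^{-1/8}$, so it belongs to $\mathcal U$. With probability $1-o(1)$,

$$\mu^2\ge\gamma^2\sum_u\beta_u\ge\gamma^2\ell^{3/2}/8.\tag{9}$$

Let $\rho'$ be an independent copy. If its band differs from that of $\rho$, then (8) equals one. Within one band, the matrix

$$G_{uu'}=n\int g_ug_{u'}=2^{-|j-j'|/2-|k-k'|/2}$$

has row sums at most $(3+2\sqrt2)^2<34$. The exponent in (8) is $\sum_u\beta_ut_u$, where

$$t_u=\frac1{34}\sum_{u'}G_{uu'}\beta'_{u'}\in[0,1],\qquad\sum_ut_u\le\sum_u\beta'_u.$$

Using $e^t-1\le2t$ on $[0,1]$ twice, we obtain

$$\mathbb E\exp\Big(\sum_u\beta_ut_u\Big)\le\mathbb E\exp\Big(2p\sum_u\beta'_u\Big)\le\exp(4p^2\ell^2).\tag{10}$$

The averaged likelihood ratio therefore has second moment at most $1+2^{-\ell}e^{\ell/4}=1+o(1)$. Every test has average power at most $\alpha+o(1)$. This remains true after conditioning on (9), which proves (b). ∎

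#### 4.2.2. Proof of Theorem 2: The Grid Search

*Upper bound.* Suppose $\mu^2\ge CL^3$. By (2), some pair $j,k\le L$ has $q_{jk}\ge(\mu^2-4)/(L+1)^2\ge4$. Then $|J_{jk}|\ge1/n$, so $R=J_{jk}\times[0,2^{-k}]$ belongs to the grid. It has $\sigma(1_R)^2\ge q_{jk}/4$, which is a large multiple of $L$. By Lemma 1, its critical value is $O(L)$ and is exceeded with probability at least $0.9$.

*Lower bound.* Put $\delta=n^{-1/20}$ and take

$$\rho=\gamma\sqrt L\,\big[n\max(x,\delta)\max(y,\delta)\big]^{-1/2}$$

with a small constant $\gamma$. Then $\rho\in\mathcal U$, and $\mu^2=\gamma^2L(1+\ln\delta^{-1})^2$ has order $L^3$.

Let $r$ be the average of $\rho$ on a cut $R$, and put $\sigma_R=r\sqrt{n|R|}$. Since $\int_Jx^{-1/2}dx\le2\sqrt{|J|}$, we have $\sigma_R\le4\gamma\sqrt L$. If $|R|\le\delta^4$, bounding $r$ by the maximum of $\rho$ gives $\sigma_R\le\gamma\sqrt L\,\delta$.

The decision for $R$ depends only on its count and phases. Given the count, the phases are independent with density $1+g$, where $g=r(f-1)/(1+r)$. Their likelihood ratio against the steady source with the same $\rho$ is $\Lambda=\prod(1+g(\phi_i))$.

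If $p\ge2$ and $p\|g\|_\infty\le1$, then $\int(1+g)^p\le1+p^2\int g^2$. Averaging over the Poisson count gives $\mathbb E\Lambda^p\le\exp(Cp^2\sigma_R^2)$ under the steady source. By Hölder's inequality, for the pulsed source,

$$\mathbb P(R\text{ rejects})\le(\alpha/K)^{1-1/p}\exp(Cp\,\sigma_R^2).$$

At most $CLn^{1/5}$ cuts have $|R|>\delta^4$. With $p=2$, they contribute at most $CLn^{-3/10}e^{C\gamma^2L}$, which is $o(1)$ for small $\gamma$. With $p=L^2$, each remaining cut contributes at most $(1+o(1))\alpha/K$. The total power is at most $\alpha+o(1)$. ∎

#### 4.2.3. Proof of Theorem 2: The Aperture Search

*Upper bound.* The sets $A_j=\{\rho^2>2^{-j}\}$ are apertures. By (1), $\mu^2\le1+\sum_{j\le L}2^{-j}n|A_j|$. Hence some $j$ has

$$\sigma(1_{A_j})^2\ge2^{-j}n|A_j|\ge\frac{\mu^2-1}{L+1}.\tag{11}$$

Lemma 1 and Proposition 2(b) show that $\mu^2\ge CL^{7/2}$ suffices for detection.

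*Lower bound.* For small constants $\gamma$ and $\varepsilon$, take

$$\rho=\gamma L^{5/4}\big[n\max(y,n^{-\varepsilon})\big]^{-1/2}.$$

Then $\rho\in\mathcal U$, and $\mu^2=\gamma^2L^{5/2}(1+\varepsilon\ln n)$ has order $L^{7/2}$. Every aperture satisfies

$$n\int_A\rho\le\gamma L^{5/4}\min\Big\{2\sqrt{n|A|},\ n|A|\,n^{-(1-\varepsilon)/2}\Big\}.\tag{12}$$

Couple the pulsed data to steady data by redrawing the phases of the source photons uniformly. Each $Z_i(A)$ changes by at most $CN_s(A)/\sqrt N$, where $N=N(A)$. We work on the events of Proposition 2 for the steady data and divide the nonempty apertures into three classes.

*Small apertures: $N<L^{20}$.* The steady value of $Z_m^2$ is $O(L^2)$, by (7) or by the trivial bound $Z_m^2\le2mN$. By (6) and (12), $N_s\le CL^2$, so $N_s/\sqrt N\le\sqrt{N_s}\le CL$. The pulsed value of $H$ is thus $O(L^2)$, which is below $\tau$.

*Large apertures: $N>n^{1-2\varepsilon}$.* By (7), the steady value of $Z_m^2$ is at most $C\varepsilon L^{5/2}$. By (6) and (12), $N_s/\sqrt N\le C\gamma L^{5/4}$. The pulsed value of $H$ is at most $C(\varepsilon+\gamma^2)L^{5/2}$. The constants here and in Proposition 2 do not depend on $\varepsilon$ or $\gamma$, so we can fix both to make this less than $\tau$.

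*Intermediate apertures.* Here (6) and (12) give

$$N_s/\sqrt N\le C\big(L^{5/4}n^{-\varepsilon/2}+L^{-8}\big).$$

The steady $Z_m$ is at most $CL^{5/4}$, so the two values of $H$ differ by less than $L^{-6}$.

Let $F$ be the maximum of the steady $H$ over intermediate apertures, or zero if there are none. Outside an event of probability $o(1)$, detection requires $F>\tau-L^{-6}$. By calibration, $\mathbb P(F>\tau)\le\alpha$. Appendix C shows that

$$\mathbb P\big(|F-\tau|<L^{-6}\big)=o(1).\tag{13}$$

The power is therefore at most $\alpha+o(1)$. ∎

#### 4.2.4. Effect of Partial Knowledge

Either of two natural restrictions lowers the exponent from $3/4$ to $1/2$.

**Proposition 3.** *The best attainable threshold has order $L^{1/2}$ over each of these subclasses of $\mathcal U$:*

*(a) $\rho=s(x)g(y)$ with $0\le s\le1$, for a fixed, known, nonincreasing $g:[0,1]\to[0,1]$ with $\int g>0$, on which the constants may depend;*

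*(b) $\rho$ nonincreasing in $x$.*

*Proof.* (a) Let $s=\kappa\sqrt{LB/n}$ on a random one of the $B$ bands and zero elsewhere. Then $\mu^2$ has order $L$. By (8), the second moment is at most $1+B^{-1}e^{C\kappa^2L}$, which is $1+o(1)$ for small $\kappa$.

For the upper bound, fix $k$ with $g(2^{-k})>0$. By (1), $\sum_jq_{jk}\ge\kappa\mu^2$, and the unusable pairs of this row contribute at most $17$. The usable intervals $I_{jk}$ are nested and so share a point. For each multiple $z$ of $2^{-L}$ in $[0,1]$, form the template of all tiles $J\times Y_k$ with $J$ contained in $[z-5|J|,z+5|J|]$. One of these contains every usable $T_{jk}$ of the row. By (3), the proof of Proposition 1 applies with $D=\Delta=CL$ once $\mu^2\ge CL$.

(b) Use the prior of Section 4.2.1 with $B=1$ and $p=\kappa/\ell$. Then $\mu^2$ is at least a constant times $L$ with probability $1-o(1)$. By (10), the second moment is at most $e^{4\kappa^2}$, which keeps the power below $0.68$ for small $\kappa$.

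For the upper bound, every nonempty $I_{jk}$ contains $0$. The tiles with $J\subset[0,4|J|]$ form one template of size $O(L^2)$ that contains every usable $T_{jk}$. Use its candidate weight with $\Delta=1$ and omit the selection step. By (3) and (5), $\sigma'$ exceeds any prescribed constant with probability at least $0.9$ once $\mu^2\ge CL$. Lemma 1 completes the proof. ∎

## 5. Discussion

The exponent $3/4$ has a simple origin. A source can spread over $L^2$ combinations of spectral and angular scale, and locating it costs an entropy of order $L$. Detection then requires $\mu^2$ of order $\sqrt{L^2\cdot L}$. Lemma 2 shows that letting the peak move with angle adds only a constant factor.

The aperture search fails for a different reason. By (11), a hard cut chosen with knowledge of the source has threshold $O(L^{1/2})$. Choosing the cut by the value of $H$ raises this to order $L^{7/4}$, because the edge of the aperture adapts to noise. Exact calibration removes the false alarms but leaves the search less sensitive, in the worst case, than a grid of rectangles.

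These results are asymptotic worst-case statements with unoptimized constants, and they do not predict the numerical gain for a particular telescope. The hardest sources have structure on finer scales as $n$ grows. As Proposition 3 shows, more knowledge of the source reduces the loss. Our fit relies on the known background and examines too many templates to be practical. Sharp constants, an efficient fit and a growing number of harmonics remain open.

## 6. Conclusion

For background-dominated sources that are single-peaked in energy and decreasing in angle, a source model is worth a factor of order $(\log n)^{3/4}$ in worst-case flux. No test avoids this loss, and one $H$-test with weights fitted to phase-averaged counts loses no more. The dyadic grid search loses the square of this factor, and the tuned aperture loses more still.

## Appendix A. Counting the Templates

We prove Lemma 2. Call a usable pair *relevant* if $q_{jk}\ge Q/[4(L+1)^2]$. Since $Q\ge100L$, the relevant pairs contribute at least $3Q/4-16L-20\ge Q/2$ to $Q$.

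### A.1. Encoding the Peak

Let $\eta$ be the power of two with $Q/n\le\eta<2Q/n$. It lies in $[1/n,8]$ and so has $O(L)$ possible values. Put

$$d=\lceil\log_2(32(L+1)^2)\rceil,\qquad M=\lceil L/d\rceil,\qquad\lambda_s=2^{ds}\eta.$$

All pairs satisfy $|I_{jk}|\le2^{j+k}\eta$, and relevant pairs satisfy $|J_{jk}|\ge2^{j+k-d}\eta$.

Write $I^*_{ab}=I_{ad,bd}$, so that $|I^*_{ab}|\le\lambda_{a+b}$. The *corner* of $(j,k)$ is $(a,b)=(\lceil j/d\rceil,\lceil k/d\rceil)$. For a relevant pair, $0\le a,b\le M$ and

$$J_{jk}\subset I^*_{ab},\qquad\lambda_{a+b-3}\le|J_{jk}|\le\lambda_{a+b}.\tag{A1}$$

The set $\Omega=\{(a,b):a,b\ge0,\ I^*_{ab}\ne\emptyset\}$ is closed under increasing either coordinate, and it contains $(M,M)$. For each integer $t$, call the first point of $\Omega$ on the diagonal $a-b=t$ its *rim point*. Let $s_t$ be the sum of the coordinates of this point.

The closure property gives $|s_{t+1}-s_t|\le1$, and parity forces equality. Adjacent rim points thus differ by one step in one coordinate, so their intervals are nested. Choose $z_t$ in the interval of each rim point. Then

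$$|z_{t\pm1}-z_t|\le\lambda_{s_t+1}.$$

Round $z_t$ down to a multiple $\hat z_t$ of $\lambda_{s_t-1}$. The *code* of $\rho$ consists of $\eta$ and the pairs $(s_t,\hat z_t)$ for $|t|\le M$.

There are $e^{O(L)}$ choices of $(\eta,s_0,\hat z_0)$, because $s_0\le2M$ and $\lambda_{s_0-1}\ge2^{-d}/n$. Given $(s_t,\hat z_t)$, a neighbor has two possible values of $s$. Its $\hat z$ lies within $3\lambda_{s_t+1}$ of $\hat z_t$, on a grid of spacing at least $\lambda_{s_t-2}$. Each step therefore has $2^{O(d)}$ possibilities, and the number of codes is $e^{O(L+Md)}=e^{O(L)}$.

### A.2. Pairs away from the Rim

Suppose that the corner $(a,b)$ of a relevant pair is not a rim point, and let $t=a-b$. Then $s_t\le a+b-2$ and

$$z_t\in I^*_{a-1,b-1}\subset I_{jk}.$$

By (A1), the rounding error in $\hat z_t$ is at most $\lambda_{a+b-3}\le|J_{jk}|$. Every point of $J_{jk}$ therefore lies within $5|J_{jk}|$ of $\hat z_t$.

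For each code, form one template as follows. For every $0\le k\le L$ and $0\le a\le M$, with $b=\lceil k/d\rceil$, include all tiles $J\times Y_k$ such that

$$\lambda_{a+b-3}\le|J|\le\lambda_{a+b},\qquad J\subset\big[\hat z_{a-b}-5|J|,\ \hat z_{a-b}+5|J|\big].$$

There are at most $10(L+1)(M+1)(3d+1)=O(L^2)$ such tiles. These templates form the first family.

### A.3. Pairs on the Rim

The code determines which pairs $j,k\le L$ have a rim point as their corner. There are at most $(2M+1)d^2=O(Ld)$ of them. For a relevant pair of this kind, (A1) shows that $J_{jk}$ lies within $2\lambda_{s_t}$ of $\hat z_t$ and has length at least $\lambda_{s_t-3}$. This leaves $2^{O(d)}$ dyadic intervals.

Form the second family by choosing a code and then, for each such pair, either no tile or one with an allowed interval. There are $e^{O(Ld^2)}$ templates, each with $O(Ld)$ tiles.

One of the two kinds of relevant pair contributes at least $Q/4$. By (2) and (3), the corresponding template captures at least $Q/64\ge\mu^2/64$. ∎

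## Appendix B. The Aperture Search in Unpulsed Data

We prove Proposition 2. A *lower set* is a subset of the square closed under decreasing either coordinate. We use the up-right matching theorem (Shor 1986; Rhee & Talagrand 1988; Leighton & Shor 1989), in the form given by Hall's theorem:

> For $N\ge2$ independent uniform points $p_i$ in the square and independent fair signs $\epsilon_i$, the expected maximum of $\sum_{p_i\in U}\epsilon_i$ over lower sets $U$ lies between two constant multiples of $\sqrt N\log^{3/4}N$.

Our use of dyadic blocks and antichains follows Chatterjee et al. (2018) and Han et al. (2019).

### B.1. Upper Bound

An aperture is the intersection of its leftward and rightward extensions. These are a lower set and a reflected lower set, and their union is a horizontal strip. The indicator of an aperture is thus a signed sum of three indicators of sets covered by the theorem.

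For a rectangle $R$, let $W(R)=\max_A|S(A\cap R)|$. Realize the marks by thinning a uniform Poisson process of intensity $2n$, and condition on the number $N'$ of its points in $R$. Each coordinate of $v(\phi)$, multiplied by the indicator of retention, is a fair sign times a bounded factor independent of that sign. The contraction principle and the matching theorem give

$$\mathbb E[W(R)\mid N']\le C\sqrt{N'}\log^{3/4}(N'+2).$$

Changing one point changes $W(R)$ by at most $2\sqrt{2m}$.

Now apply the bounded-differences inequality and Poisson tail bounds. With probability $1-O(n^{-2})$, every rectangle $R=I\times Y_k$ with $k\le L+1$ satisfies, for $\nu=n|R|$,

$$N(R)\ge\nu/2-CL,\qquad N_s(R)\le C\Big(n\int_R\rho+L\Big),$$

$$W(R)\le C\sqrt{\nu+L}\,\Big(\sqrt L+\log^{3/4}(\nu+L)\Big).$$

The union bound is over intervals with endpoints in $2^{-L}\mathbb Z$. It extends to all intervals because $N$, $N_s$ and $W$ increase with $I$. We may also require at most $4n$ photons in total and at most $CL$ with $y\le2^{-L-1}$.

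For an aperture $A$ and $k\le L$, let $I_k$ be its section at $y=2^{-k-1}$, and put $\nu_k=n|I_k\times Y_k|$. The part of $A$ in row $k$ lies in $I_k\times Y_k$, while $I_k\times Y_{k+1}\subset A$. Summing the lower bounds on the counts gives

$$\sum_k\nu_k\le C(N+L^2).$$

Since $n|A|\le1+\sum\nu_k$, this proves the first part of (6). The second part follows from $\int_{I_k\times Y_k}\rho\le2\int_{I_k\times Y_{k+1}}\rho$.

Suppose $N\ge L^2$. Apply Cauchy–Schwarz to the terms with $k\le\log_2(8n/N)$, and use $\nu_k\le n2^{-k}$ for the rest. This gives $\sum\sqrt{\nu_k}\le C\sqrt{N\log(8n/N)}$. Summing the bounds on $W$, we obtain

$$|S(A)|\le C\big(\sqrt L+\log^{3/4}N\big)\Big(\sqrt{N\log(8n/N)}+L^{3/2}\Big),$$

which is (7). Together with $Z_m^2\le2mN$ for $N<L^2$, it gives $H_{\rm ap}\le CL^{5/2}$.

### B.2. Lower Bound

Put $s=\lfloor L/2\rfloor$ and $\nu=n2^{-s}$. Consider the $s+1$ blocks $Y_j\times Y_k$ with $j+k=s$. With probability $1-o(1)$, each holds of order $\nu$ background photons.

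In each block, choose a relative lower set that maximizes $\sum\cos2\pi\phi_i$ over its background photons. Since $\mathbb E|\cos2\pi\phi|=2/\pi$, Jensen's inequality and the matching theorem bound the conditional mean of this maximum below by $\kappa\sqrt\nu L^{3/4}$. By bounded differences, all these maxima are within $C\sqrt{\nu L}$ of their conditional means with probability $1-o(1)$. Their sum is then at least $\kappa\sqrt\nu L^{7/4}$.

Let $A$ be the union of the chosen sets, all blocks with $j+k>s$, and the two axes. It is a lower set and hence an aperture. It lies in a fixed region of area $(s+2)2^{-s-1}$, so $N(A)\le CL\nu$ with probability $1-o(1)$.

The phases of the remaining photons in $A$ played no part in the choice. Their contribution to the cosine sum is $O(\sqrt{L\nu})$ in probability. Thus, with probability $1-o(1)$,

$$H_{\rm ap}\ge Z_1^2(A)\ge\kappa\,\frac{\nu L^{7/2}}{L\nu}=\kappa L^{5/2}.$$

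By Markov's inequality, for all marks outside an event of probability $o(1)$, the conditional probability that $H_{\rm ap}\notin[\kappa L^{5/2},CL^{5/2}]$ is less than $\alpha$. For these marks $\tau$ lies in the same interval. ∎

## Appendix C. Probability near the Critical Value

We prove (13). Bounds of this kind are known for Gaussian maxima (Chernozhukov, Chetverikov & Kato 2015). Here we integrate by parts in the phases.

Condition on marks for which the intermediate class is nonempty. Then $F\ge0$ is the maximum of finitely many trigonometric polynomials $h=Z_i^2(A)-c(i-1)$ in independent uniform phases. Write $Z_i^2=\sum_{k\le i}\Pi_k$, where

$$\Pi_k=\frac2N\sum_{a,b}\cos2\pi k(\phi_a-\phi_b)\ge0$$

and the sum is over photons in $A$. The Laplacian in the phases satisfies $\nabla^2\Pi_k=-8\pi^2k^2(\Pi_k-2)$. Hence $\nabla^2h\ge-C(F+1)$ for every $h$.

The smooth maximum $F_\beta=\beta^{-1}\ln\sum_he^{\beta h}$ obeys the same bound, since its Laplacian is a weighted average of the $\nabla^2h$ plus a nonnegative variance term. As $\beta\to\infty$, $\nabla F_\beta\to\nabla F$ boundedly and almost everywhere.

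Put $\delta=L^{-6}$. Let $\psi$ equal $0$ below $\tau-\delta$, equal $1$ above $\tau+\delta$, and be linear between. Integration by parts on the torus gives

$$\mathbb E\big[\psi'(F)|\nabla F|^2\big]=-\lim_{\beta\to\infty}\mathbb E\big[\psi(F)\nabla^2F_\beta\big]\le C\,\mathbb E(F+1).\tag{C1}$$

Now average over the marks. By Proposition 2(a), $F\le CL^{5/2}$ outside an event of probability $O(n^{-2})$. Also, $F$ never exceeds $2m$ times the total count. Cauchy–Schwarz on the exceptional event therefore gives $\mathbb EF\le CL^{5/2}$.

It remains to bound the gradient below. Suppose $F\ge1$, and let $(A,i)$ attain the maximum. Let $u\in\mathbb R^{2m}$ be the unit vector along the projection of $S(A)$ on its first $2i$ coordinates. Almost everywhere,

$$|\nabla F|^2=4Z_i^2(A)\cdot\frac1N\sum_a\big(u\cdot v'(\phi_a)\big)^2.$$

The function $(u\cdot v')^2$ is a trigonometric polynomial of degree at most $2m$, with bounded coefficients and mean at least $4\pi^2$. Its average over the photons in $A$ differs from this mean by at most $CZ_{2m}(A)/\sqrt N$.

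Apply Proposition 2(a) with $2m$ harmonics. Since $N\ge L^{20}$, this error is uniformly $o(1)$ with probability $1-o(1)$. On that event, $F\ge1$ implies $|\nabla F|\ge1$. Finally, $\tau\ge2$ with probability $1-o(1)$. Thus (C1) yields

$$\mathbb P(|F-\tau|<\delta)\le C\delta L^{5/2}+o(1)=o(1).\qquad∎$$
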